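# The Largest Region of Attraction of Linearization-Based Quantized Control Under DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how large a region of attraction can be guaranteed when a nonlinear plant is controlled at a fixed data rate under Denial-of-Service (DoS) attacks. The design may use a controllable linearization and a bound of order $r>1$ on its remainder, but not the remainder itself. The attacker removes at most $\kappa+\rho t$ packets in any $t$ consecutive samples. For every rate above the minimum for the linearization, we find the exact exponential order, as $\kappa\to\infty$, of the boxes in modal coordinates that some causal encoder and controller can stabilize. The answer is an infinite linear program, which reduces to an explicit volume test when no stable mode lies in a certain band. The order of the largest tolerable disturbance has a closed form without this restriction. Below a second critical rate, the optimal radius is exponentially smaller than that of the linear plant. Above this rate, the optimal order is retained even if the plant has unknown Taylor terms of degree less than $r$. Our schemes need no acknowledgements, whereas the converse results allow them.

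## I. Introduction

A controller that receives its measurements over a network can be cut off from them by DoS attacks. De Persis and Tesi [1] modeled such attacks deterministically, by bounding their frequency and duration on every time interval. In terms of samples, the attacker has a long-run loss ratio $\rho$ and a reserve $\kappa$, which can be spent at once and then rebuilt.

The data rate of the channel is a second limitation. Without attacks, the minimum rate for local stabilization of a nonlinear plant is that of its linearization [2]. Larger regions can be covered by dynamic quantizers whose rate depends on a Lipschitz constant [3]. For linear plants under DoS, it suffices to multiply the attack-free rate by $1/(1-\rho)$, regardless of $\kappa$ [4]; see [5] for output feedback. Uncertain linear plants with random losses are studied in [6].

For nonlinear plants the reserve matters, because one long attack may push the state out of the region where the design is valid. Kato, Cetinkaya, and Ishii [7], [8] examined this effect for linearization-based control. In [8], they gave a sufficient condition for quantized stabilization and an inner estimate of the region of attraction that decays exponentially in the reserve. They observed that rates near the linear minimum may give an inadequate region. They left open how the region, the rate, and the attacks are related. Shi, Feng, and Ishii [9] later gave a sufficient rate for any bounded initial set when the plant is exactly known and globally stabilizable. That rate grows with the reserve. We are not aware of a matching converse for the region of attraction.

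We solve this problem on the exponential scale for designs that know a controllable linearization and a bound of order $r$ on the remainder. Let $\lambda_1$ be the largest open-loop growth rate and $b=\kappa/(1-\rho)$ the length of the longest attack. For each rate $R$ above the linear minimum, the optimal radius is $e^{-(\chi_0(R)+o(1))b}$, and we determine $\chi_0(R)$. If disturbances as large as the initial state must also be tolerated, the exponent is

$$\lambda_1+\frac{[\lambda_1-r\nu]^+}{r^2-1},$$

where $\nu$ is a water level determined by $R$. The second term is absent for linear plants. It arises because the fast modes spread uncertainty to the slow ones during each attack. This uncertainty must be removed before it returns to the fast modes in the next attack.

The converse is a worst-case statement over the admissible remainders. It does not apply to designs that use the exact nonlinear model, as the quantizers in [8] and [9] do. We also show that time-invariant Taylor terms of degree below $r$ can be compensated without being transmitted. They do not raise the rate at which the exponent $\lambda_1$ is attained.

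Section II formulates the problem, and Section III constructs the quantizer. Section IV contains the main results, Section V an example, and Section VI the conclusion. The longer proofs are in the appendices.

We write $|\cdot|$ for the $\infty$-norm and its induced norm, $[t]^+=\max\{t,0\}$, and $\mathbf 1$ for the vector of ones. Inequalities between vectors are componentwise.

## II. Problem Formulation

### A. Nonlinear Networked Control System

We consider the sampled plant

$$x_{k+1}=Ax_k+Bu_k+g(x_k,u_k)+w_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^{n_u}. \tag{1}$$

The disturbance $w_k$ is zero unless stated otherwise.

**Assumption 1.** The pair $(A,B)$ is controllable, and $A$ is invertible with spectral radius greater than one.

Invertibility is automatic for sampled continuous-time plants. We choose coordinates in which $A=\operatorname{diag}(A_1,\dots,A_p)$, where $A_i$ has size $n_i$, all its eigenvalues have modulus $e^{\lambda_i}$, and $\lambda_1>\dots>\lambda_p$. We write $x=(x^1,\dots,x^p)$ and $\lambda=(\lambda_1,\dots,\lambda_p)$.

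**Assumption 2.** For known $r>1$ and $\Gamma>0$, the unknown remainder $g$ belongs to the class $\mathcal G_r$ of continuous maps with
$$|g(x,u)|\le\Gamma|(x,u)|^r\qquad\text{for }|(x,u)|\le1.$$

Every $C^2$ plant with an equilibrium at the origin satisfies such a bound with $r=2$. Any other cube of validity can be scaled to the unit cube.

### B. Data Rate Limitation

At each time, the encoder sends one of $M$ symbols, so the rate is $R=\ln M$ nats per sample. We set $\theta_k=1$ if the packet at time $k$ is lost and $\theta_k=0$ otherwise.

A *scheme* consists of an encoder and a controller. The symbol at time $k$ is any Borel function of $x_0,\dots,x_k$ and the acknowledgements $\theta_0,\dots,\theta_{k-1}$. The input $u_k$ is any function of the channel outputs up to time $k$, including the erasures. The scheme may depend on all the known data, including the attack parameters below, but not on $g$.

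As in [4] and [9], the controller is located at the actuator and may apply inputs during an attack. The zero-input and hold-input strategies are special cases.

### C. Averagely Constrained DoS Attacks

**Assumption 3.** For known $\kappa\ge0$ and $\rho\in(0,1)$,

$$\sum_{k=s}^{t-1}\theta_k\le\kappa+\rho(t-s),\qquad 0\le s\le t. \tag{2}$$

**Remark 1.** This is the sampled form of the model in [1]. The model in [8] imposes (2) only for $s=0$ and thus admits more attacks. Our impossibility results apply to it as well, and Theorem 4 holds for both models.

Assumptions 1–3 are in force unless stated otherwise. We put
$$b:=\frac{\kappa}{1-\rho},\qquad \sigma:=\frac{\rho}{1-\rho}.$$
The attacker can remove about $b$ consecutive packets, and can do so again after about $b/\sigma$ samples.

A set of initial states is *safe* if one scheme keeps $|(x_k,u_k)|\le1$ for all $k$, all $x_0$ in the set, all admissible $g$, and all admissible attacks. It is *stabilizable* if, in addition, $(x_k,u_k)\to0$ exponentially. We study the boxes

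$$\mathcal B(a):=\{x:|x^i|\le e^{-a_ib},\ i=1,\dots,p\},\qquad a\in\mathbb R^p.$$

Let $\delta_0(\kappa)$ be the supremum of the radii of the stabilizable cubes centered at the origin. Let $\delta_w(\kappa)$ be the supremum of the $\delta$ for which $\{|x|\le\delta\}$ is safe under all disturbances with $|w_k|\le\delta$.

## III. Quantized Control via Linearization

### A. Linearization Analysis

If the state fills $\mathcal B(m)$, the remainder can have size about $e^{-rb\min_im_i}$ in every direction. It fits in the box when $m$ lies in the convex cone

$$\mathcal C:=\{m\in\mathbb R^p:\max_im_i\le r\min_im_i\}.$$

This cone contains $\mathbf 1$, and its elements are nonnegative.

An *$R$-schedule* is a sequence $(\alpha^l,\beta^l)_{l\ge0}$ of pairs in $\mathcal C$ such that

$$\beta^l\le\alpha^l-\lambda,\qquad \sum_in_i\big[\lambda_i+\sigma(\alpha^{l+1}_i-\beta_i^l)\big]^+\le R. \tag{3}$$

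One may think of $\alpha^l$ and $\beta^l$ as the exponents of the uncertainty before and after the $l$th long attack. The constraints are jointly convex in the schedule and $R$, and they become linear after slack variables are introduced. Define

$$\mathcal A(R):=\{a\in\mathbb R^p:a\ge\alpha^0\text{ for some $R$-schedule}\}.$$

Constant schedules are described by the convex nondecreasing function

$$\mathcal R(\nu):=\sum_in_i\big[\lambda_i+\sigma\max\{\lambda_i,\nu\}\big]^+.$$

Two of its values are of particular interest:

$$R_{\rm lin}:=\mathcal R(0)=\frac1{1-\rho}\sum_in_i[\lambda_i]^+,\qquad R_{\rm c}:=\mathcal R(\lambda_1/r).$$

The first is the rate bound for linear plants. Let $\bar\alpha_i(t):=\max\{\lambda_i+t,(\lambda_1+t)/r\}$.

**Lemma 1.** For $\nu\in[0,\lambda_1/r]$, set

$$z:=\frac{\lambda_1-r\nu}{r^2-1},\qquad \alpha^*:=\bar\alpha(z),\qquad \beta_i^*:=\alpha_i^*-\max\{\lambda_i,\nu\}. \tag{4}$$

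The constant sequence $(\alpha^*,\beta^*)$ is an $\mathcal R(\nu)$-schedule, and

$$\nu+rz\le\alpha_i^*\le\lambda_1+z,\qquad z\le\beta_i^*\le rz.$$

If $\lambda_i\le\nu$, then $\alpha_i^*=(\lambda_1+z)/r$ and $\beta_i^*=rz$.

*Proof.* The definition of $z$ is equivalent to $(\lambda_1+z)/r=\nu+rz$. This gives the bounds on $\alpha^*$ and the assertion for $\lambda_i\le\nu$. If $\lambda_i>\nu$, then $\beta_i^*=\max\{z,rz+\nu-\lambda_i\}\in[z,rz]$. Hence both vectors lie in $\mathcal C$, and (3) follows from (4). ∎

### B. Encoding/Decoding Scheme

Time is divided into blocks of length $L=N+n$. At the start of block $j$, both sides know ranges $E_{j,i}$ with $|x_{jL}^i|\le E_{j,i}$, and rates $R_i\ge0$ with $\sum_in_iR_i\le R$. The rates may depend on $j$. Put $s_j:=\max_iE_{j,i}$.

*1) Transmission, $N$ steps.* Each coordinate of $x_{jL}^i$ is expanded in base $M$ relative to $[-E_{j,i},E_{j,i}]$. If $R_i>0$, its $d$th digit receives the priority number $dR/R_i$. Digits are sent in increasing order of this number, and each is repeated until it arrives.

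At most $\ell$ digits have priority number at most $\ell$. So if $\ell_j$ packets arrive in these $N$ steps, each coordinate of $x^i_{jL}$ gets at least $\lfloor\ell_jR_i/R\rfloor$ digits. The decoded center $\hat x_j$ therefore satisfies

$$|x_{jL}^i-\hat x_j^i|\le Me^{-\ell_jR_i}E_{j,i}. \tag{5}$$

Fix $\bar u$ with $|B\bar u|=1$. During these steps the controller applies $u_k=(1-\theta_k)s_j\bar u$. The encoder declares a reception if $|x_{k+1}-Ax_k|>s_j/2$. The idea of replacing acknowledgements by observation of the plant is taken from [10] and [11].

*2) Correction, $n$ steps.* The controller chooses inputs that bring the linear model, started at $\hat x_j$ at time $jL$, to zero at time $(j+1)L$. We take them to be a fixed linear function of $\hat x_j$ and the first $N$ inputs.

### C. Resilient Dynamic Quantizer Design

A schedule describes only complete attacks followed by complete pauses. To handle arbitrary attacks, we regard the reserve as a mass of tokens and record how often each token has been used.

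Fix a schedule and $\gamma>0$. Let $\hat\sigma:=\sigma+\gamma$ and $\hat b:=(1+\hat\sigma)(\kappa+L)$. Both sides store *ready* masses $\phi_l$ and *spent* masses $\psi_l$, $l\ge0$, of total mass $\hat b$. Initially $\phi_0=\hat b$. With a decay parameter $\eta\ge0$, the ranges for block $j$ are

$$m_j:=\sum_l\big(\phi_l(\alpha^l+\gamma\mathbf 1)+\psi_l\beta^l\big),\qquad E_{j,i}:=\varepsilon e^{-m_{j,i}-\eta jL}. \tag{6}$$

Call the block *refilling* if $\psi:=\sum_l\psi_l\ge\hat\sigma N$ at its start. Set

$$d_j:=\sum_l\frac{\psi_l}{\psi}(\alpha^{l+1}+\gamma\mathbf 1-\beta^l)$$

in a refilling block and $d_j:=0$ otherwise. The rates are $R_i:=[\lambda_i+\gamma+\hat\sigma d_{j,i}]^+$.

At the end of the block, two transfers are made. Each is divided among the indices $l$ in proportion to the masses it draws from.

1. In a refilling block, total mass $\hat\sigma\ell_j$ moves from the $\psi_l$ to the corresponding $\phi_{l+1}$.
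2. In every block, total mass $L-\ell_j$ then moves from the $\phi_l$ to the corresponding $\psi_l$.

**Lemma 2.** Let $R>R_{\rm lin}$, and use an $R'$-schedule with $R'<R$. For every sufficiently small $\gamma$, there are $N$, $\varepsilon$, and $C$, independent of $\kappa$, for which the scheme is well defined and has the following property for $\eta\in\{0,\gamma/4\}$. Suppose that $|x_0^i|\le E_{0,i}$ for all $i$, and that $|w_k|\le\varepsilon\min_iE_{j,i}$ during each block $j$. Then $|x^i_{jL}|\le E_{j,i}$ for all $i,j$, and $|(x_k,u_k)|\le Cs_j\le1$ during block $j$.

*Proof.* See Appendix A. ∎

## IV. Main Results

### A. Characterization of Stabilizable Regions

An arbitrary scheme may have quantization cells of any shape. The next lemma shows that this gives no advantage on the exponential scale.

**Lemma 3.** If $\mathcal B(a)$ is safe for arbitrarily large $\kappa$, then there is an $R$-schedule with $\alpha^0\le a$. If $a=\chi\mathbf 1$ and safety holds under all $|w_k|\le e^{-\chi b}$, the schedule can be chosen with $\alpha^l\le\chi\mathbf 1$ for every $l$.

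*Proof.* See Appendix B. ∎

**Theorem 1.** Suppose that Assumptions 1–3 hold and $R>R_{\rm lin}$.

1. If $a$ is in the interior of $\mathcal A(R)$, then for all large $\kappa$ the box $\mathcal B(a)$ is stabilizable without acknowledgements.
2. If $a\notin\mathcal A(R)$, then for all large $\kappa$ the box $\mathcal B(a)$ is not safe, even with acknowledgements.

*Proof.* Part 2 is Lemma 3. For part 1, take an $R$-schedule with $\alpha_i^0<a_i$ for all $i$. Form a convex combination with the $R_{\rm lin}$-schedule of Lemma 1, giving the latter a small weight. The result is an $R'$-schedule with $R'<R$ that still satisfies $\alpha_i^0<a_i$.

Apply Lemma 2 with $\eta=\gamma/4$. We have $E_{0,i}=\varepsilon e^{-(\alpha_i^0+\gamma)\hat b}$, and $\hat b/b\to1+\gamma(1-\rho)$ as $\kappa\to\infty$. Thus $E_{0,i}\ge e^{-a_ib}$ for small $\gamma$ and large $\kappa$. Convergence follows from $s_j\le\varepsilon e^{-\eta jL}$. ∎

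### B. Explicit Condition on Initial States

From now on, $\nu$ is the *water level* of $R$. If $R_{\rm lin}<R<R_{\rm c}$, it is the unique solution of $\mathcal R(\nu)=R$. If $R\ge R_{\rm c}$, it is $\lambda_1/r$. We take $z,\alpha^*,\beta^*$ from (4), and call the modes in
$$\mathcal I:=\{i:\lambda_i\ge-\sigma\nu\}$$
*active*.

**Lemma 4.** If $R>R_{\rm lin}$, every $R$-schedule satisfies

$$\sum_{i\in\mathcal I}n_i\beta_i^0\ge\sum_{i\in\mathcal I}n_i\beta_i^*,\qquad \sup_l\alpha_1^l\ge\lambda_1+z.$$

*Proof.* See Appendix C. ∎

For $a\in\mathbb R^p$, define

$$a_i':=\min\{a_i,r\min_ja_j\},\qquad z_a:=\min_i(a_i'-\lambda_i),\qquad \beta_i(a):=\min\{a_i'-\lambda_i,rz_a\}.$$

The vector $\beta(a)$ describes the box into which $\mathcal B(a)$ spreads during one longest attack.

**Theorem 2.** Suppose that Assumptions 1–3 hold and $R>R_{\rm lin}$. If $a\in\mathcal A(R)$, then

$$z_a\ge0\qquad\text{and}\qquad\sum_{i\in\mathcal I}n_i\beta_i(a)\ge\sum_{i\in\mathcal I}n_i\beta_i^*. \tag{7}$$

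Conversely, (7) implies $a\in\mathcal A(R)$ provided that

$$\lambda_i\notin(-\sigma\lambda_1/r,\,-\sigma\nu)\qquad\text{for all }i. \tag{8}$$

*Proof.* Take a schedule with $\alpha^0\le a$. Since $\alpha^0,\beta^0\in\mathcal C$, we have $\alpha^0\le a'$ and $0\le\beta^0\le\beta(a)$. Lemma 4 gives (7).

Now assume (7) and (8). Since $z_a\ge0$, both $a'$ and $\beta(a)$ lie in $\mathcal C$, and $a'\ge\bar\alpha(z_a)$. If $z_a\ge z$, then $a\ge\alpha^*$ and Lemma 1 applies.

Otherwise $z>0$, so $R=\mathcal R(\nu)$. Start with $(a',\beta(a))$ and use $(\alpha^*,\beta^*)$ afterwards. Only the first rate constraint in (3) needs checking.

For active $i$, we have $\alpha_i^*-\beta_i(a)\ge\nu+r(z-z_a)\ge\nu$, so the argument of $[\cdot]^+$ is nonnegative. The active terms therefore sum to

$$R-\sigma\sum_{i\in\mathcal I}n_i(\beta_i(a)-\beta_i^*)\le R.$$

For inactive $i$, we have $a_i'-\lambda_i\ge(\lambda_1+z_a)/r\ge rz_a$, and so $\beta_i(a)=rz_a$. Also $rz_a\ge z$, by (7) and $\beta^*\ge z\mathbf 1$. Hence $\alpha_i^*-\beta_i(a)\le\lambda_1/r$, and the term vanishes by (8). ∎

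Condition (7) is a volume test. After the first attack, the box must have no more volume in the active modes than $\mathcal B(\beta^*)$. Condition (8) holds, for example, if $A$ has no eigenvalue inside the unit circle or if $R\ge R_{\rm c}$.

**Theorem 3.** Suppose that Assumptions 1–3 hold and $R>R_{\rm lin}$. Then

$$\lim_{\kappa\to\infty}\frac{-\ln\delta_w(\kappa)}b=\lambda_1+z,\qquad \lim_{\kappa\to\infty}\frac{-\ln\delta_0(\kappa)}b=\chi_0(R):=\inf\{\chi:\chi\mathbf 1\in\mathcal A(R)\}.$$

Let $\zeta$ be the unique solution of

$$\sum_{i\in\mathcal I}n_i\min\{\lambda_1-\lambda_i+\zeta,\ r\zeta\}=\sum_{i\in\mathcal I}n_i\beta_i^*. \tag{9}$$

Then
$$\lambda_1+z/r\le\lambda_1+\zeta\le\chi_0(R)\le\lambda_1+z,$$
and $\chi_0(R)=\lambda_1+\zeta$ under (8). In all cases, $\chi_0(R)=\lambda_1$ if and only if $R\ge R_{\rm c}$.

*Proof.* Lemmas 3 and 4 show that the lower limit of $-\ln\delta_w/b$ is at least $\lambda_1+z$. For the reverse inequality, let $\chi>\lambda_1+z$. Mix $(\alpha^*,\beta^*)$ with the $R_{\rm lin}$-schedule to obtain a constant $R'$-schedule with $R'<R$ and $\max_i\alpha_i^l<\chi$. Apply Lemma 2 with $\eta=0$. By (6), for small $\gamma$ and large $\kappa$, we have $\varepsilon E_{j,i}\ge e^{-\chi b}$ for all $i,j$. Thus $\delta_w\ge e^{-\chi b}$.

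The second limit follows from Theorem 1, and Lemma 1 gives $\chi_0\le\lambda_1+z$. For $a=(\lambda_1+t)\mathbf 1$, condition (7) reads $t\ge\zeta$, so Theorem 2 gives the assertions that relate $\chi_0$ to $\zeta$. The bound $r\zeta\ge z$ follows from (9) and $\beta^*\ge z\mathbf 1$. Finally, $z=0$ exactly when $R\ge R_{\rm c}$. ∎

**Remark 2.** For the linear plant $g=0$, the exponent is $\lambda_1$ at every rate above $R_{\rm lin}$. One longest attack shows that it cannot be smaller, and letting $r\to\infty$ shows that it is attained. For $R_{\rm lin}<R<R_{\rm c}$, the remainder therefore costs a factor that is exponential in $\kappa$, however small $\Gamma$ is. This makes precise the concern about low rates in [8, Remark 1].

**Remark 3.** Theorem 2 also identifies the vulnerable directions. For $R\ge R_{\rm c}$, it gives
$$\mathcal A(R)=\{a:a_i\ge\max\{\lambda_i,\lambda_1/r\}\text{ for all }i\}.$$
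Even at high rates, a safe box must be exponentially thin along the stable modes.

**Remark 4.** When (8) fails, $\chi_0$ can be approximated by finite linear programs. Let $\chi^{(K)}$ be the least $\chi$ with $\alpha^0\le\chi\mathbf 1$ when (3) is imposed only for $l<K$. Put $\bar\chi:=\lambda_1r^2/(r^2-1)$ and $t:=n\sigma\bar\chi/(K(R-R_{\rm lin}))$. If $t\le1$, then
$$\chi^{(K)}\le\chi_0\le\chi^{(K)}+t\bar\chi.$$
For the upper bound, mix an optimal truncated schedule with the $R_{\rm lin}$-schedule, giving the latter weight $t$. Then add $(l\bar\chi/K)\mathbf 1$ to $\alpha^l$ and $\beta^l$. The rate remains at most $R$. Since now $\alpha^K\ge\bar\chi\mathbf 1$, the sequence can be replaced by the $R_{\rm lin}$-schedule from index $K$ on.

### C. Plants With Unknown Taylor Terms

For $r>2$, Assumption 2 excludes quadratic terms. We now admit such terms and leave them unknown. Let $q:=\lceil r\rceil-1$. Let $\mathcal P_r$ consist of the maps $P+\tilde g$, where $\tilde g\in\mathcal G_r$ and $P$ is a polynomial in $(x,u)$ with terms of degrees $2,\dots,q$ and coefficients bounded by $\Gamma$. For suitable $\Gamma$, this covers any family of plants that has linearization $(A,B)$ and is bounded in $C^r$.

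**Theorem 4.** Suppose that Assumption 1 holds and $R>R_{\rm c}$, and let $\chi>\lambda_1$. For all large $\kappa$, the cube of radius $e^{-\chi b}$ is stabilizable for the whole class $\mathcal P_r$ without acknowledgements. This holds even if (2) is required only for $s=0$.

*Proof.* See Appendices D and E. ∎

Since $\mathcal G_r\subset\mathcal P_r$, Theorem 3 shows that the conclusion fails for $R_{\rm lin}<R<R_{\rm c}$. So the unknown Taylor terms do not move the critical rate. Moreover, $R_{\rm c}\to R_{\rm lin}$ as $r\to\infty$. For a family with uniform bounds on the derivatives of each order, the exponent $\lambda_1$ is thus attained at every rate above $R_{\rm lin}$.

In the proof, the encoder identifies $P$ but never transmits it. The controller solves an identity that holds for all values of the unknown coefficients at once.

## V. Numerical Example

Take $A=\operatorname{diag}(256,4,1)$, $B=[1\ 1\ 1]^{\mathsf T}$, $r=2$, and $\rho=1/2$. In bits, $\lambda=(8,2,0)$, $R_{\rm lin}=20$, and $R_{\rm c}=26$. Condition (8) holds, and Theorem 3 gives the following values, with $\delta_0=2^{-(2\chi_0+o(1))\kappa}$.

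| Bits per sample | 21 | 22 | 23 | 24 | 25 | ≥ 26 |
|---|---|---|---|---|---|---|
| $\nu$ | 1 | 2 | 5/2 | 3 | 7/2 | 4 |
| $\chi_0$ | 49/5 | 28/3 | 9 | 26/3 | 25/3 | 8 |
| $\lambda_1+z$ | 10 | 28/3 | 9 | 26/3 | 25/3 | 8 |

At 21 bits, the constant schedule is $\alpha^*=(10,5,5)$, $\beta^*=(2,3,4)$. It assigns $(16,4,1)$ bits to the three modes. The third mode receives a full bit, although it contributes nothing to $R_{\rm lin}$.

The optimal cube starts from $\alpha^0=9.8\cdot\mathbf 1$ and spreads to $\beta^0=(1.8,3.6,3.6)$. It then reaches $\alpha^*$ with the allocation $(16.2,3.4,1.4)$. The region of attraction and the disturbance margin can therefore have different exponents.

## VI. Conclusion

We have determined the exponential order of the stabilizable boxes and of the disturbance margin for linearization-based quantized control under DoS attacks. Rates above $R_{\rm lin}$ permit local stabilization, but the radius has the order of the linear case only from $R_{\rm c}$ on. Unknown Taylor terms of lower degree do not change this critical rate.

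The results are asymptotic in $\kappa$ and do not give sharp prefactors. The exact exponent for $\mathcal P_r$ with $r>2$ below $R_{\rm c}$ remains open, as does the optimum when the input must vanish during attacks.

## Appendix A: Proof of Lemma 2

By (3), the components of $\alpha^{l+1}-\beta^l$ are bounded above uniformly in $l$. Convexity gives $\sum_in_iR_i\le\max\{R',R_{\rm lin}\}+O(\gamma)$, which is at most $R$ for small $\gamma$.

Since $(1+\hat\sigma)(1-\rho)>1$, we can choose $N$ so large that

$$(1+\hat\sigma)(N-\rho L)\ge L,\qquad 4M|A_i^L|\le e^{(\lambda_i+\gamma/2)L}\quad\text{for all }i. \tag{10}$$

After a block that is not refilling, $\psi\le\hat\sigma N+L$. Over $t$ consecutive refilling blocks, (2) shows that $\psi$ increases by

$$\sum_j\big(L-(1+\hat\sigma)\ell_j\big)\le tL-(1+\hat\sigma)(tN-\kappa-\rho tL)\le(1+\hat\sigma)\kappa.$$

Hence $\psi\le\hat b$ always, and all transfers are feasible.

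By (3), the transfers give $m_{j+1}-m_j\le\hat\sigma\ell_jd_j-(L-\ell_j)(\lambda+\gamma\mathbf 1)$. Therefore

$$E_{j+1,i}\ge e^{(\lambda_i+\gamma-\eta)L-\ell_jR_i}E_{j,i}. \tag{11}$$

In particular, $E_{j,i}/E_{j+1,i}$ is bounded independently of $\kappa$ and $\varepsilon$. Since $m_j\in\mathcal C$, we also have $s_j\le\varepsilon$ and $s_j^r\le\varepsilon^{r-1}\min_iE_{j,i}$.

Assume that $|x_{jL}^i|\le E_{j,i}$ for all $i$. All inputs in the block are $O(s_j)$. For small $\varepsilon$, induction over its $L$ steps gives $|(x_k,u_k)|\le Cs_j\le1$ and

$$|g(x_k,u_k)+w_k|\le(\Gamma C^r\varepsilon^{r-1}+\varepsilon)\min_iE_{j,i}<s_j/2.$$

The encoder thus detects every reception correctly, and the two sides stay synchronized. By the choice of the correction inputs,

$$x_{(j+1)L}=A^L(x_{jL}-\hat x_j)+O(\varepsilon^{r-1}+\varepsilon)\min_iE_{j,i}.$$

By (5), (10), and (11), the $i$th component of the first term is at most $E_{j+1,i}/4$. The second term is at most $E_{j+1,i}/2$ for small $\varepsilon$. This closes the induction. ∎

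## Appendix B: Proof of Lemma 3

We drive the loop with random remainders and extract a schedule from the entropies of the state. Submodularity of entropy is classical [12], and polymatroids appear in data-rate bounds for linear plants in [13].

*Step 1: A random trajectory.* Let $D:=\lfloor b\rfloor$ and $D':=\lceil D/\sigma\rceil$. Starting at time zero, the attacker alternately removes $D$ packets and passes $D'$ packets. The sum $\sum_k(\theta_k-\rho)$ rises by $(1-\rho)D\le\kappa$ during an attack and falls by at least as much during a pause. Hence (2) holds.

Call $t_l:=l(D+D')$ and $t_l':=t_l+D$ the *special times*. Let $x_0$ be uniform on $\mathcal B(a)$. Replace the remainder at time $t$ by $g_t$, which is zero except at special times. At those times,

$$g_t:=\tfrac12\Gamma e^{-rJ_t}\xi_t,\qquad J_t:=\lceil-\ln|x_t|\rceil,$$

where the $\xi_t$ are independent and uniform on the unit cube. Then $|g_t|\le\Gamma|x_t|^r/2$.

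Each input takes finitely many values and $A$ is invertible, so each $x_t$ has a density. Moreover, $x_s\ne x_t$ almost surely for $s<t$. If $[s,t)$ contains a special time, this follows by conditioning on the past of the last such time, since the $\xi$ drawn there has a density. Otherwise, $x_t-x_s$ equals $(A^{t-s}-I)x_s$ plus one of finitely many vectors, and $A^{t-s}\ne I$.

Thus the states are almost surely distinct and nonzero. Using disjoint bumps around them, we can generate any finite part of such a trajectory by a smooth time-invariant $g\in\mathcal G_r$. Safety implies that $|x_t|\le1$ almost surely for all $t$.

*Step 2: Entropy inequalities.* Let $S_t$ denote the symbols received before time $t$. For $I\subset\{1,\dots,p\}$, put $x^I:=(x^i)_{i\in I}$ and $n_I:=\sum_{i\in I}n_i$. With $h$ denoting differential entropy, define

$$H_t(I):=h(x_t^I\mid S_t),\qquad \Lambda_t:=\mathbb E[-\ln|x_t|]\ge0.$$

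The function $H_t$ is submodular, with $H_t(\emptyset)=0$ and $H_t\le n\ln2$. For $\epsilon\in(0,1)$, apply Gibbs' inequality with the density proportional to $|x^i|^{-(1-\epsilon)n_i}$ on the unit cube. Since $|x^i|\le|x|$, this gives

$$H_t(\{i\})\le C_\epsilon-(1-\epsilon)n_i\Lambda_t. \tag{12}$$

The input $u_t$ is a function of $S_{t+1}$, and conditioning on one more symbol lowers entropy by at most $R$. So at times that are not special,

$$H_{t+1}(I)\ge H_t(I)+\sum_{i\in I}n_i\lambda_i-(1-\theta_t)R. \tag{13}$$

At a special time, for all $I'\subset I$,

$$H_{t+1}(I)\ge H_t(I')-n_{I\setminus I'}\,r\Lambda_t-\ln(2+\Lambda_t)-C. \tag{14}$$

To see this, condition further on $J_t$ and apply the chain rule to $x^{I'}_{t+1}$ and $x^{I\setminus I'}_{t+1}$. In the first term, condition also on $\xi_t$. In the second, condition also on $x_t$ and $\xi_t^{I'}$. The resulting lower bound is

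$$h(x_t^{I'}\mid S_{t+1},J_t)+\sum_{i\in I'}n_i\lambda_i+n_{I\setminus I'}(\ln\Gamma-r\,\mathbb EJ_t).$$

The nonnegative integer $J_t$ has mean at most $\Lambda_t+1$, so its entropy is at most $1+\ln(2+\Lambda_t)$. This proves (14).

By induction on $l$, (12)–(14) show that $H_t(I)$ and $\Lambda_t$ are finite and $O(b)$ at $t=t_l,t_l'$, for each fixed $l$. By a diagonal argument, pass to a sequence $\kappa\to\infty$ along which all these quantities, divided by $b$, converge.

*Step 3: Extraction of a schedule.* Say that $m\in\mathbb R^p$ is *supported* at time $t$ if

$$H_t(I)\ge-b\sum_{i\in I}n_im_i-o(b)\qquad\text{for all }I.$$

The vector $a$ is supported at time zero. Three rules propagate this property.

(a) Suppose that $m$ is supported at a special time $t$, and put $\mu:=\lim\Lambda_t/b$. By (12), $m_i\ge\mu\ge0$. So the vector with entries $\min\{m_i,r\mu\}$ lies in $\mathcal C$. It is supported at $t+1$, by (14) with $I'=\{i\in I:m_i\le r\mu\}$.

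(b) If $m$ is supported at $t_l+1$, then $m-\lambda$ is supported at $t_l'$, by (13).

(c) If $m$ is supported at $t_l'+1$, then some $m'$ with
$$\sum_in_i[\lambda_i+\sigma(m_i'-m_i)]^+\le R$$
is supported at $t_{l+1}$.

To prove (c), let $f:=\lim H_{t_{l+1}}/b$. Put $v_i:=-n_i(m_i-\lambda_i/\sigma)$ and $v(I):=\sum_{i\in I}v_i$. By (13), $v(I)\le f(I)+R/\sigma$ for all $I$.

We use an argument of Edmonds [14]. Maximize $\sum_iv_i'$ subject to $v'\le v$ and $v'(I)\le f(I)$ for all $I$. By submodularity, the sets with $v'(I)=f(I)$ are closed under union. Let $U$ be the largest one. Maximality gives $v_i'=v_i$ outside $U$, and so

$$\sum_i(v_i-v_i')=v(U)-f(U)\le R/\sigma.$$

Every summand is nonnegative, so $m_i':=-v_i'/n_i$ satisfies (c).

Apply the rules in the order (a), (b), (a), (c), and repeat. Let $\alpha^l$ and $\beta^l$ be the outputs of (a) at $t_l$ and $t_l'$. Rule (a) only decreases components. Hence these vectors form an $R$-schedule with $\alpha^0\le a$.

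*Step 4: Disturbances.* For the second assertion, also add at each special time an independent $w_t$, uniform on $\{|w|\le e^{-\chi b}\}$. In the proof of (14), condition on both random vectors in the first term and on either one in the second. This gives (14) with $\min\{r\Lambda_t,\chi b\}$ in place of $r\Lambda_t$. Rule (a) now produces $\min\{m_i,r\mu,\chi\}$. This vector lies in $\mathcal C$ because safety forces $\chi\ge0$, and it is at most $\chi\mathbf 1$. ∎

## Appendix D: A Group That Represents the Unknown Terms

In Appendices D and E, the index $i$ runs over the $n$ coordinates, and $\lambda_i$ is repeated within each matrix block. The *weight* of a vector monomial $x^\mu\mathbf e_i$ is $\omega:=\lambda_i-\langle\mu,\lambda\rangle$, where $\mathbf e_i$ is the $i$th unit vector.

*Normal form.* The operator $X\mapsto AX(A^{-1}\cdot)$ preserves the span of the monomials of a given degree and weight $\omega$. Its eigenvalues there have modulus $e^\omega$. The Poincaré–Dulac homological equation [15] is therefore uniquely solvable when $\omega\ne0$. Solving it in degrees $2,\dots,q$ gives a polynomial $\Psi(x)=x+O(|x|^2)$ with

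$$\Psi(Ax+Bu+g(x,u))=Q_c(\Psi(x),u)+O(|(x,u)|^r). \tag{15}$$

Here $Q_c$ is $Ax+Bu$ plus monomials of degrees $2,\dots,q$, and those without $u$ have weight zero. The vector $c$ lists the coefficients of all such monomials. Both $c$ and the coefficients of $\Psi$ are polynomials in those of $P$. The construction commutes with the rescaling $P\mapsto P^{[s]}:=s^{-1}P(s\,\cdot)$. We write $c^{[s]}$ for the rescaled coefficients.

*The group.* Now treat the entries of $c$ as indeterminates. Give the coefficient of a monomial of degree $k$ the *order* $k-1$, and let orders add under multiplication. We compose polynomial maps in $x$ modulo terms of order at least $q$.

A *term* is a monomial in $c$ times $x^\mu\mathbf e_i$. If it has order $o$, its *input degree* is $d:=o+1-|\mu|$. The transformations

$$(\Delta_sX)_c(x):=sX_{c^{[s]}}(x/s),\qquad X\mapsto e^{t\operatorname{diag}\lambda}X(e^{-t\operatorname{diag}\lambda}x)$$

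multiply a term by $s^d$ and by $e^{t\omega}$, respectively. Both respect composition and fix $Q^0:=Q_c(\cdot,0)$. Order, input degree, and weight all add under $(X,Y)\mapsto DX\cdot Y$.

Let $\mathfrak g=\bigoplus\mathfrak g_{d,\omega}$ be the finite-dimensional span of the terms with $d\ge1$. The composition of $\mathrm{id}+X$ and $\mathrm{id}+Y$ is $\mathrm{id}+X+Y$ plus products of higher input degree. Also $d\le q$ for every term. Thus $G:=\mathrm{id}+\mathfrak g$ is a simply connected nilpotent Lie group, with $\exp X=\mathrm{id}+X+\frac12DX\cdot X+\cdots$.

The map $Q^0$ is invertible modulo order $q$. Conjugation $\mathcal T(h):=Q^0h(Q^0)^{-1}$ commutes with the two transformations above. It is therefore an automorphism of $G$ whose derivative, also written $\mathcal T$, preserves each $\mathfrak g_{d,\omega}$. This derivative is triangular with respect to order, with diagonal part $X\mapsto AX(A^{-1}\cdot)$. Its eigenvalues on $\mathfrak g_{d,\omega}$ have modulus $e^\omega$.

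Let $\pi$ extract the constant term of order zero. It is a homomorphism $G\to\mathbb R^n$, and $\pi(\exp X)=\pi(X)$. For an input word $v=(v_0,\dots,v_{l-1})$, define $W(v)$ by

$$Q_c(\cdot,v_{l-1})\circ\dots\circ Q_c(\cdot,v_0)=W(v)\circ(Q^0)^l.$$

Then $\Delta_sW(v)=W(sv)\to\mathrm{id}$ as $s\to0$, so $W(v)\in G$. The word $v$ followed by $v'$ gives $W(v')\mathcal T^{l'}(W(v))$, where $l'$ is the length of $v'$.

**Lemma 5.** There are a subalgebra $\mathfrak h=\bigoplus\mathfrak h_{d,\omega}$ of $\mathfrak g$, invariant under $\mathcal T$ and $\Delta_s$, and a word $v^*$, of length $n^*$, with the following properties.

1. $W$ takes values in $\exp\mathfrak h$ and is a submersion into this group at $v^*$.
2. The response of the linear model from $0$ to $v^*$ ends at $0$. Its points $(x_k,u_k)$ include a set on which interpolation by polynomials of degree at most $q$ is uniquely solvable.
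3. There are $Z_i\in\mathfrak h_{1,\lambda_i}$ with $\pi(Z_i)=\mathbf e_i$.
4. For each real $\tau$, we have $W(v^*)=h_-h_+$ with $\pi(h_\pm)=0$, where $\log h_-\in\bigoplus_{\omega\le d\tau}\mathfrak h_{d,\omega}$ and $\log h_+\in\bigoplus_{\omega>d\tau}\mathfrak h_{d,\omega}$. Only finitely many such pairs occur.

*Proof.* We use a maximal-rank argument, as in accessibility theory [16]. Let $\mathcal V(v)\subset\mathfrak g$ be the image of the derivative of $W$ at $v$, right-translated to the identity. For $v$ followed by $v'$, this space is

$$\mathcal V(v')+\operatorname{Ad}_{W(v')}\mathcal T^{l'}\mathcal V(v). \tag{16}$$

Choose $v'$ of maximal rank among all words. By (16), every $\mathcal V(v)$ lies in $\mathfrak h:=(\operatorname{Ad}_{W(v')}\mathcal T^{l'})^{-1}\mathcal V(v')$, with equality for words of maximal rank.

Next take $v$ of maximal rank and $v'$ arbitrary. Then (16) gives $\operatorname{Ad}_{W(v')}\mathcal T^{l'}\mathfrak h=\mathfrak h$. The one-letter word $0$ gives $\mathcal T\mathfrak h=\mathfrak h$, so $\operatorname{Ad}_{W(v')}\mathfrak h=\mathfrak h$ for all $v'$. Differentiating at a word of maximal rank gives $[\mathfrak h,\mathfrak h]\subset\mathfrak h$.

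The path $t\mapsto W(tv)$ starts at the identity and has right-translated derivative in $\mathfrak h$, so it stays in $\exp\mathfrak h$. Also $\Delta_s\mathcal V(v)=\mathcal V(sv)$, so $\Delta_s\mathfrak h=\mathfrak h$. Invariance under $\Delta_s$ and $\mathcal T$ gives the decomposition by $(d,\omega)$.

Appending letters preserves maximal rank, by (16). By controllability, we can append letters that visit any prescribed points $(x,u)$ and then return to $0$. This proves 1 and 2.

The vector $\pi(W(v))$ is the end point of the linear response, so $\pi(\mathfrak h)=\mathbb R^n$. Taking components of type $(1,\lambda_i)$ proves 3.

The equation $\exp X_-\exp X_+=W(v^*)$ is solved uniquely by induction on $d$, using the Baker–Campbell–Hausdorff formula. The vectors $\pi(h_-)$ and $\pi(h_+)$ lie in complementary coordinate subspaces and sum to zero, so both vanish. There are finitely many splittings. This proves 4. ∎

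## Appendix E: Proof of Theorem 4

We use blocks of length $L=N+n^*$. The correction inputs are replaced by a scaled perturbation of $v^*$, in the spirit of Coron's return method [17].

First fix a neighborhood of $v^*$ so small that the interpolation in Lemma 5 remains uniformly well conditioned for these words and all small initial states. Then choose $\gamma$, $N$, $K\ge1$, and $\varepsilon<1$, in this order and independently of $\kappa$. We require (10). Constants in $O(\cdot)$ may depend on $N$ and $K$, but not on $\varepsilon$, $\kappa$, $j$, the plant, or the attack.

*Step 1: Ranges.* Set $b_0:=(1+\hat\sigma)\kappa+1$, $\tau_0:=\lambda_1$, and

$$b_{j+1}:=b_j+\hat\sigma\ell_j-(L-\ell_j),\qquad \tau_{j+1}:=\frac{\tau_jb_j+\hat\sigma\ell_j\lambda_1/r}{b_j+\hat\sigma\ell_j}.$$

By (10) and (2) with $s=0$, we have $b_j\ge1$. Also $\tau_j\in[\lambda_1/r,\lambda_1]$. Define

$$\varepsilon_j:=\varepsilon e^{-(q+1)\gamma(b_j+jL)},\qquad s_j:=\varepsilon_je^{-(\tau_j+\gamma)b_j},\qquad E_{j,i}:=\frac{\varepsilon_j}{K}e^{-(\max\{\lambda_i,\tau_j\}+\gamma)b_j}.$$

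Convexity of $\tau\mapsto\max\{\lambda_i,\tau\}$ gives (11) with $\eta=0$ and

$$R_i:=\big[\lambda_i+\gamma+\hat\sigma(\max\{\lambda_i,\lambda_1/r\}+\gamma)+(q+1)\gamma(1+\hat\sigma)\big]^+.$$

Since $R>R_{\rm c}$, we have $\sum_iR_i\le R$ for small $\gamma$. The ratios of consecutive $s_j$ and of consecutive $E_{j,i}$ are bounded above and below, and

$$s_{j+1}/s_j\le e^{(\tau_{j+1}+\gamma)L}. \tag{17}$$

Call a vector *negligible* if its $i$th coordinate is $O(\varepsilon^{\min\{1,r-1\}})E_{j,i}$ for every $i$. Since $r\tau_j\ge\lambda_1$, every vector of size $O(s_j^r)$ is negligible. Furthermore, writing $E_j^\mu:=\prod_lE_{j,l}^{\mu_l}$, we have

$$s_j^dE_j^\mu\le\varepsilon KE_{j,i}\quad\text{if }0\le d\le q,\ \ d+|\mu|\ge2,\ \ \lambda_i-\langle\mu,\lambda\rangle\le d(\tau_j+2\gamma). \tag{18}$$

Indeed, the left side is at most $s_j^2\le\varepsilon s_j$. It is also at most $\varepsilon_j^2e^{-(\lambda_i-q\gamma)b_j}\le\varepsilon\varepsilon_je^{-(\lambda_i+\gamma)b_j}$. The smaller of these two bounds is $\varepsilon KE_{j,i}$.

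*Step 2: The encoded variable.* Let $h_{\pm,j}$ be the factors in Lemma 5 for $\tau=\tau_j+2\gamma$. Define

$$h_j:=\Delta_{s_j}\mathcal T^{-L}(h_{+,j}^{-1}),\qquad y_j:=h_j^{-1}(\Psi(x_{jL})),$$

where the group inverse is evaluated at the true $c$. Since $\pi(h_j)=0$, we have $y_j=x_{jL}+O(s_j^2)$ whenever $x_{jL}=O(s_j)$.

We prove by induction that

$$|y_{j,i}|\le E_{j,i},\qquad |x_{jL}|\le2s_j/K, \tag{19}$$

and that the encoder knows $y_j$ up to a negligible error. For $j=0$, all ranges equal $s_0/K$. So these claims hold for $|x_0|\le s_0/(2K)$ and small $\varepsilon$, with $x_0$ as the estimate.

In block $j$, the encoder transmits its estimate as in Section III-B, with the ranges doubled. The decoded vector $\hat y$ satisfies $|\hat y_i|\le2E_{j,i}$. Up to a negligible error, $|y_{j,i}-\hat y_i|\le2Me^{-\ell_jR_i}E_{j,i}$.

*Step 3: The inputs.* Write $s=s_j$. During transmission the controller applies the word $s\tilde v$, where $\tilde v_k=(1-\theta_k)\bar u/K$. The nonlinear terms are $O(s^{\min\{2,r\}})$. For small $\varepsilon$, the encoder therefore detects receptions with the threshold $s/(2K)$, and it can reproduce all the controller's computations.

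After transmission, $\ell_j$ and $h_{j+1}$ are known. With $Z:=\sum_i\hat y_iZ_i$, the controller solves

$$W(v)=\Delta_{1/s}(h_{j+1})\;h_{-,j}\;\mathcal T^L(\exp(-Z/s))\;h_{+,j}\;\mathcal T^{n^*}(W(\tilde v))^{-1} \tag{20}$$

and applies $sv$. This is an equation in $\exp\mathfrak h$. It does not involve the true value of $c$.

To see that it is solvable, consider a component of $\log h_{+,j+1}$ of type $(d,\omega)$, so that $\omega>d(\tau_{j+1}+2\gamma)$. By (17), the corresponding component of $\log\Delta_{1/s}(h_{j+1})$ is at most

$$Ce^{d(\tau_{j+1}+\gamma)L-(\omega-\gamma/2)L}\le Ce^{-\gamma L/2},$$

with $C$ independent of $L$. The first factor in (20) is thus close to the identity for large $N$. For this $N$, the third and fifth factors are close to the identity for large $K$. The right side is then close to $h_{-,j}h_{+,j}=W(v^*)$. By the submersion property, a fixed local right inverse of $W$ gives a solution $v$ in the chosen neighborhood. All states and inputs in the block are consequently $O(s)$.

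*Step 4: The error recursion.* The input word of the whole block has group element $W_j=\Delta_s\big(W(v)\mathcal T^{n^*}(W(\tilde v))\big)$. Equation (20) is equivalent to

$$h_{j+1}^{-1}\,W_j\,(Q^0)^L\,h_j=\Delta_s(h_{-,j})\,(Q^0)^L\exp(-Z).$$

Every group element here is the image under $\Delta_s$ of an element in a fixed compact set. A term discarded in a composition has order at least $q$, and hence $d+|\mu|\ge q+1$. At points of size $O(s)$, it is $O(s^{q+1})$. With (15), we obtain

$$y_{j+1}=\Delta_s(h_{-,j})\circ(Q^0)^L\circ\exp(-Z)(y_j)+O(s^r).$$

Consider the three maps on vectors $y$ with coordinates $O(E_{j,i})$.

- The map $\exp(-Z)$ sends $y$ to $y-\hat y$ plus monomials of degree at least two in $(y,\hat y)$. Since $Z_l$ has weight $\lambda_l$, the exponents $\lambda_l$ of the factors of such a monomial in coordinate $i$ sum to $\lambda_i$. It is negligible by (18) with $d=0$.
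- The map $Q^0$ sends $y$ to $Ay$ plus monomials of weight zero. These are negligible for the same reason.
- The map $\Delta_s(h_{-,j})$ sends $y$ to $y$ plus terms $O(s^d)y^\mu\mathbf e_i$ of weight at most $d(\tau_j+2\gamma)$. They have $d+|\mu|\ge2$ because $\pi(h_{-,j})=0$. So (18) applies again.

Each map preserves the bounds $O(E_{j,i})$, since the ranges are constant on each matrix block of $A$. Thus $y_{j+1}$ equals $A^L(y_j-\hat y)$ plus a negligible vector. By (10) and (11), $|y_{j+1,i}|\le E_{j+1,i}$ for small $\varepsilon$. The second bound in (19) follows from $x_{(j+1)L}=y_{j+1}+O(s^2)$.

*Step 5: Identification.* By (19), the state at the start of the last $n^*$ steps, divided by $s$, is as small as required once $K$ is large and $\varepsilon$ is small. The points $(x_k,u_k)/s$ in these steps therefore contain a uniformly well-conditioned interpolation set. At these points, the encoder observes

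$$(x_{k+1}-Ax_k-Bu_k)/s=P^{[s]}\big((x_k,u_k)/s\big)+O(s^{r-1}).$$

Interpolation gives the coefficients of $P^{[s]}$, and hence those of $P^{[s_{j+1}]}$, within $O(s^{r-1})$.

By the scaling properties in Appendix D, $y_{j+1}/s_{j+1}$ is a known polynomial, with bounded coefficients, in $x_{(j+1)L}/s_{j+1}$ and the coefficients of $P^{[s_{j+1}]}$. The encoder thus knows $y_{j+1}$ within $O(s^r)$, which is negligible. This completes the induction.

During block $j$, we have $|(x_k,u_k)|=O(s_j)=O(\varepsilon e^{-(q+1)\gamma jL})$. This gives safety and exponential convergence for small $\varepsilon$. The initial radius is

$$\frac{s_0}{2K}=\frac{\varepsilon}{2K}e^{-(\lambda_1+(q+2)\gamma)b_0},$$

which exceeds $e^{-\chi b}$ for small $\gamma$ and large $\kappa$. ∎
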